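# ACTIVE CONSTRAINT STRATEGY WITHOUT JOINT QUASI-CONCAVITY: SHARP BOUNDS ON THE NUMBER OF SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grossmann and Floudas reduced flexibility analysis to one quasi-concave problem per active set, for constraints that are quasi-convex in the controls and jointly quasi-concave in the controls and the uncertain parameters. Here the joint condition is dropped for $r$ of the $n$ controls. These must be bounded and enter in a Lipschitz manner, and the other controls must satisfy a nondegeneracy condition. With $m$ constraints, the feasibility function is then within $\varepsilon$ of a maximum of $O(m^{n+1}\varepsilon^{-\lfloor (r+1)^2/4\rfloor})$ quasi-concave functions, times a factor $\log(1/\varepsilon)$ when $r\ge2$ is even. The bound does not depend on the number of uncertain parameters. For $r=0$ the error vanishes and the original theorem is recovered. The dependence on $\varepsilon$, logarithm included, is optimal for every $r\ge1$, and the dependence on $m$ is optimal for $r=n$. Smaller sharp exponents are obtained for convex–concave constraints and under a uniform rank condition.

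**Scope**—Testing a design for flexibility means maximizing, over the uncertain parameters, the smallest constraint violation that the controls can achieve. The active constraint strategy [1] splits this problem into subproblems with convex level sets, at a cost that does not grow exponentially with the number of parameters. Its guarantee rests on joint quasi-concavity. With unrestricted controls, that assumption forces each constraint to depend on the controls through one fixed linear combination. Curved control limits and most uncertain control gains are therefore excluded. This paper determines how many subproblems are needed when the assumption is removed.

**Conclusions and Significance**—Quasi-convexity in the controls and quasi-concavity in the parameters, imposed separately, suffice for a rigorous decomposition to any positive tolerance when the controls are bounded and enter in a Lipschitz manner. Each active set is paired with a partition of the control space, and the number of partitions needed is determined up to a constant factor. For convex–concave constraints the exponent of $1/\varepsilon$ falls to $\max(n-1,1/2)$, up to logarithms. A uniform rank condition lowers it to $n/2$. If the constraints are also randomly perturbed, and the rank condition persists, $O(\log(1/\varepsilon))$ concave programs per active set suffice on average. The lower bounds concern decompositions of this kind and do not apply to arbitrary algorithms.

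## INTRODUCTION

Two classical results make flexibility analysis finite. Under suitable convexity assumptions, a critical parameter point lies at a vertex of the parameter box [2, 3]. Under joint quasi-concavity, each active set yields a quasi-concave feasibility function [1, Theorem 2]. Only the second result avoids an enumeration that is exponential in the number of parameters.

This paper extends the second result to constraints that are quasi-concave in the parameters for each fixed setting of some or all of the controls. Products of a control and a parameter are the simplest example. Three questions are answered:

1. Is there still a decomposition whose size is independent of the number of parameters?
2. What is the smallest size of such a decomposition?
3. How much is saved by ordinary convexity, or by the rank condition used in [1]?

Earlier work is reviewed first. Formulations for the feasibility test and the flexibility index follow, and then the special cases. Appendix A contains the lemmas, and Appendix B the theorems and their proofs.

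## FLEXIBILITY ANALYSIS REVIEW

The design is fixed and is omitted from the notation. The parameters $\theta$ range over a compact convex set $T\subset\mathbb R^{n_p}$. There are $n$ controls $z$ and $m\ge n+1$ continuous constraints $f_j(z,\theta)\le0$, $j\in J$. The feasibility function and the feasibility measure are

$$\psi(\theta)=\inf_z\max_{j\in J}f_j(z,\theta),\qquad \chi=\sup_{\theta\in T}\psi(\theta).\tag{1}$$

Theorem 2 of [1] concerns an active set of $n+1$ constraints. If these are jointly quasi-concave in $(z,\theta)$ and strictly quasi-convex in $z$, the feasibility function of the set is quasi-concave in $\theta$. The global optimality statements of [1] are deduced from this.

Later work has mainly followed two routes. Global optimization methods [4, 5] accept general nonconvex models and search the parameter space. Adjustable robust optimization, which is related to flexibility analysis in [6], exploits convexity. It is tractable in important cases where each constraint has its own parameters [7]. With shared parameters there are dual reformulations [8, 9] and exact mixed-integer separation problems [10].

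For constraints convex in $z$ and concave in $\theta$, one can dualize the inner problem and put the multipliers on a grid. This familiar device needs $O(\varepsilon^{-n})$ concave programs per active set. Grids in a few variables are also standard in low-rank nonconvex programming [11]. For quasi-convex constraints Lagrangian duality fails, and no earlier bound of the kind proved here is known to the author. A related geometric problem is to certify cheaply that two convex hulls are disjoint [12]. The present problem involves $r+1$ convex sets and a metric margin.

## ACTIVE CONSTRAINTS WITH COUPLED CONTROLS

An example shows what is lost with the joint condition. Take one control $y\in[-3,3]$, parameters $(\theta_0,\theta_1)\in[0,\frac14]\times[0,\frac12]$, and

$$f_0=\theta_1-y+\theta_1y-\theta_0,\qquad f_1=y-\theta_1 .$$

Both constraints are affine in each argument separately. Since $f_0+(1-\theta_1)f_1=\theta_1^2-\theta_0$, equating the constraints gives

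$$\psi(\theta)=\frac{\theta_1^2-\theta_0}{2-\theta_1}.$$

This function vanishes on a parabola and is negative at the midpoint of every chord. No convex subset of $\{\psi\ge0\}$ contains two points of the parabola. Hence $\psi$ is not a maximum of finitely many quasi-concave functions, and a tolerance is unavoidable.

Let $N(\varepsilon)$ be the least number of quasi-concave functions $\Phi_i$ on $T$ such that

$$\psi-\varepsilon\le\max_i\Phi_i\le\psi .\tag{2}$$

Write $z=(x,y)\in\mathbb R^q\times Y$, with $n=q+r$. The set $Y\subset\mathbb R^r$ is compact and convex and lies in the ball of radius $D$ about the origin. The controls $y$ are called *coupled*. The assumptions are as follows.

* **(A1)** For fixed $\theta$, each $f_j$ is quasi-convex in $(x,y)$.
* **(A2)** For fixed $y$, each $f_j$ is jointly quasi-concave in $(x,\theta)$.
* **(A3)** Each $f_j$ is Lipschitz in $y$ with constant $L$, uniformly in $(x,\theta)$.
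* **(A4)** Each $f_j$ either does not involve $x$, or is a nonconstant function of $x$ for every $(y,\theta)$.

For $r=0$ these follow from the hypotheses of [1, Theorem 2], since the strict inequality used in its proof gives (A4). For $q=0$, (A4) is void and (A2) asks only for quasi-concavity in $\theta$. No differentiability, monotonicity or rank condition is assumed.

By Lemma 1, each $f_j$ depends on $x$ through a fixed linear form $a_j\cdot x$. A *circuit* is a minimal nonempty set $C\subset J$ for which $\sum_{j\in C}\lambda_ja_j=0$ with all $\lambda_j>0$. Call $C$ *elementary* if it is a circuit or a singleton, and put

$$\varphi_C(y,\theta)=\inf_x\max_{j\in C}f_j(x,y,\theta).$$

Lemma 2 shows that $\varphi_C$ is quasi-concave in $\theta$. When $r=0$, the full-rank active sets of [1] are circuits, so this contains the theorem quoted above.

## FORMULATION FOR THE FEASIBILITY TEST

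Let $r\ge1$ and $\hat y=(y/D,1)$. An $(r+1)\times(r+1)$ matrix $B$ divides the control space into the polyhedral cells

$$P_i(B)=\{y:(B\hat y)_i\ge(B\hat y)_k\text{ for all }k\},\qquad i=0,\dots,r.$$

Assign an elementary set $C_i$ to each cell, and consider the subproblem

$$\sup_{\theta\in T}\Phi(\theta),\qquad \Phi(\theta)=\min_i\ \inf_{y\in Y\cap P_i(B)}\varphi_{C_i}(y,\theta).\tag{P1}$$

The function $\Phi$ is an infimum of quasi-concave functions, so it is quasi-concave. Since the cells cover $Y$, it also satisfies $\Phi\le\psi$.

Put $\eta=\varepsilon/(LD)$, assume $0<\eta\le\frac12$ throughout, and define

$$E_r(\eta)=\eta^{-\lfloor(r+1)^2/4\rfloor}\times\begin{cases}1,&r\text{ odd},\\ \log(1/\eta),&r\text{ even}.\end{cases}$$

Theorem 1 shows that (2) holds with $O(m^{n+1}E_r(\eta))$ functions of the form (P1). The matrices needed depend only on $r$ and $\eta$. The largest of the subproblem values lies in $[\chi-\varepsilon,\chi]$. Theorem 2 shows that no choice of quasi-concave functions improves the dependence on $\eta$.

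The quadratic exponent comes from nearly dependent constraints. Their boundaries can almost share an affine subspace of codimension $d$. Such subspaces have $d(r+1-d)$ degrees of freedom, and the maximum over $d$ is $\lfloor(r+1)^2/4\rfloor$. For even $r$ two values of $d$ tie, and the scales between them produce the logarithm.

## FORMULATION FOR THE FLEXIBILITY INDEX

Let $T(\delta)$ be the box $\theta^N-\delta\Delta\theta^-\le\theta\le\theta^N+\delta\Delta\theta^+$ about a feasible nominal point, and put

$$F(u)=\inf\{\delta\ge0:\psi(\theta)>u\text{ for some }\theta\in T\cap T(\delta)\}.$$

Then $F(0)$ is the flexibility index, with the parameters restricted to $T$. Each function in (2) gives a problem with a convex feasible set:

$$\delta_i(u)=\inf\{\delta\ge0:\Phi_i(\theta)>u,\ \theta\in T\cap T(\delta)\}.\tag{P2}$$

It follows at once from (2) that

$$F(-\varepsilon)\le\min_i\delta_i(-\varepsilon)\le F(0)\le\min_i\delta_i(0)\le F(\varepsilon).$$

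The index is thus enclosed between two bounds obtained from (P2).

## SPECIAL CASES

In this section $q=0$, so that $r=n$. Call the system *convex–concave* if each $f_j$ is convex in $y$, concave in $\theta$, and satisfies (A3). The partition can then be replaced by a *multiplier rule*, that is, a map $\mu$ from $Y$ to the unit simplex of $\mathbb R^J$:

$$\Phi_\mu(\theta)=\inf_{y\in Y}\sum_j\mu_j(y)f_j(y,\theta).\tag{P3}$$

This function is concave and satisfies $\Phi_\mu\le\psi$. Constant rules give the Lagrangian bounds. Letting multipliers vary with another variable is the idea behind dual decision rules [8, 13]; here they vary with the controls.

A quantitative form of Property 1 of [1] will also be used, with $0<\gamma\le1$.

* **(R)** For every $\theta$, the inner problem has a minimizer $y^*$ in the interior of $Y$ with the following property. Some $n+1$ constraints attain the maximum at $y^*$ and are differentiable in $y$ there, and the convex hull of their gradients contains the ball of radius $\gamma L$ about the origin.

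**Table 1.** Worst-case order of $N(\varepsilon)$ for $q=0$ and fixed $m\ge n+1$, under (A3)

| Constraints | Without (R) | With (R), for a small fixed $\gamma$ |
|---|---|---|
| Quasi-convex in $y$, quasi-concave in $\theta$ | $E_n(\eta)$ (Theorems 1, 2) | $\eta^{-n}$ (Theorem 4) |
| Convex in $y$, concave in $\theta$ | $\eta^{-\max(n-1,1/2)}$, up to logarithms (Theorem 3) | $\eta^{-n/2}$ (Theorem 4) |

### Adaptive selection of the rules

Consider a convex–concave system satisfying (R), scaled so that $L=D=1$. The proof of Theorem 4 uses rules $\mu(y)=w+Ky$ supported on an ordered set $S$ of $n+1$ constraints. Here $K$ belongs to a fixed finite set and $w$ belongs to an $n$-dimensional simplex $W$. For each $\theta$ there is a triple $(S,K,w^*)$ such that

$$\Phi_{S,K,w}(\theta)\ge\psi(\theta)-\frac{|w-w^*|^2}{2\kappa}\quad\text{for all }w\in W,\qquad \kappa=\frac{\gamma}{8\sqrt{n+1}}.\tag{3}$$

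Let $\rho_l=2^{-l}$, and let $W_l$ be a maximal $\rho_l$-separated subset of $W$. The search is as follows.

1. Set $l=0$. Take as candidates all triples $(S,K,w)$ with $w\in W_0$.
2. For each candidate compute $G_{S,K}(w)=\max_\theta\Phi_{S,K,w}(\theta)$. Retain those within $\rho_l^2/(2\kappa)$ of the best value found so far.
3. If $\rho_l^2/(2\kappa)\le\varepsilon$, return the best value. Otherwise replace each retained triple by the triples $(S,K,w')$ with $w'\in W_{l+1}$ and $|w'-w|\le2\rho_l$. Increase $l$ and go to step 2.

Theorem 5 bounds the expected work of this search under random perturbations.

### Solution of the subproblems

The infima in (P1) and (P3) need not be computed in order to find a nearly critical point. View a partition as a rule whose values are unit vectors. Suppose that $T$ has interior points and that the constraints are Lipschitz in $\theta$ with constant $L_\theta$.

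At the centroid $\theta_k$ of the current search region, solve the ordinary inner problem (1) and obtain $y_k$. The function $h_k=\sum_j\mu_j(y_k)f_j(y_k,\cdot)$ is quasi-concave. Cut the region with a half-space through $\theta_k$ that contains $\{h_k>h_k(\theta_k)\}$. Every discarded point satisfies

$$\Phi(\theta)\le h_k(\theta)\le h_k(\theta_k)\le\psi(\theta_k).$$

Each cut removes at least the fraction $1/e$ of the volume [14]. On the copy of $T$ shrunk towards a maximizer of $\Phi$ by the factor $\min\{1,\varepsilon/(L_\theta\operatorname{diam}T)\}$, one has $\Phi\ge\max\Phi-\varepsilon$. This copy must lose a point within $O(n_p\log(2+L_\theta\operatorname{diam}T/\varepsilon))$ steps. Some iterate then satisfies $\psi(\theta_k)\ge\max\Phi-\varepsilon$. The total number of inner problems and cuts is therefore linear in $n_p$, apart from this logarithm.

## DISCUSSION

The theorem of [1] is the case $r=0$ of a result whose cost in $\varepsilon$ is governed by the number of coupled controls. The rank condition, which served in [1] to count the active constraints, has a second role: held uniformly, it reduces the quadratic exponent to a linear one.

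The results have limitations. The constants grow quickly with $n$, so the bounds are mainly of interest for few controls and many parameters. The instances in Theorem 2 depend on $\varepsilon$ and are badly scaled in $\theta$. A polylogarithmic gap remains in Theorem 3. Adaptive algorithms may solve fewer subproblems than a complete decomposition contains, as Theorem 5 illustrates. No numerical experiments are reported.

## APPENDIX A

### Lemmas

The letter $c$ denotes positive constants that depend only on $n$, unless stated otherwise. Norms are Euclidean or operator norms. The theorems of Helly and Carathéodory are used freely. So is the fact that all nonempty parallel sections of a closed convex set have the same recession cone [15].

**Lemma 1:** Under (A1), (A2) and (A4), there are vectors $a_j$ such that $f_j(x,y,\theta)$ is a nondecreasing function of $a_j\cdot x$ for every $(y,\theta)$.

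**Proof:** Take $a_j=0$ if $f_j$ does not involve $x$. Otherwise fix $(y,\theta)$, put $g=f_j(\cdot,y,\theta)$, and let $I(y,\theta)=(\inf g,\sup g)$, a nonempty open interval.

For $u\in I(y,\theta)$, the sets $\{g\le u\}$ and $\{g\ge u\}$ are nonempty, closed and convex, with nonempty convex complements. They are therefore half-spaces. The half-spaces $\{g\le u\}$ are nested, so they share an outer unit normal $a(y,\theta)$. Thus $g$ is a nondecreasing function of $a(y,\theta)\cdot x$.

By continuity, $u$ remains in $I$ at nearby points. The recession cone property for $\{(x,y):f_j\le u\}$ shows that $a$ is locally constant in $y$. The same property for $\{(x,\theta):f_j\ge u\}$ shows that it is locally constant in $\theta$. Since $Y$ and $T$ are connected, $a$ is constant. ∎

**Lemma 2:** Assume (A1)–(A4).

(a) For nonempty $S\subset J$, $\inf_x\max_{j\in S}f_j=\max_C\varphi_C$, where $C$ runs over the elementary subsets of $S$.

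(b) For elementary $C$, the function $\varphi_C$ is quasi-concave in $\theta$ and quasi-convex in $y$. Also $\varphi_C(y,\theta)\le\varphi_C(y',\theta)+L|y-y'|$.

**Proof:** (a) Only "$\le$" needs proof. Let $u$ exceed the right side. Each set $\{x:f_j<u\}$, $j\in S$, is nonempty, so it is $\mathbb R^q$ or a half-space $\{a_j\cdot x<\beta_j\}$.

Suppose that these half-spaces have no common point. By the theorem of the alternative, some nonzero $\lambda\ge0$ satisfies $\sum\lambda_ja_j=0$ and $\sum\lambda_j\beta_j\le0$. Such a $\lambda$ is a sum of nonnegative relations supported on circuits, and one of these also satisfies the inequality. For that circuit $\varphi_C\ge u$, a contradiction.

(b) The set $\{y:\varphi_C<u\}$ is a projection of a convex set, and the Lipschitz bound is immediate. For a singleton, $\varphi_C$ is an infimum of quasi-concave functions of $\theta$.

Now let $C$ be a circuit with at least two elements. Fix $y$ and $u$, and put $V_j(\theta)=\{x:f_j\ge u\}$. Then $\varphi_C\ge u$ exactly when these sets cover $\mathbb R^q$.

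Suppose that $V_j(\theta_0)=\mathbb R^q$ for some $j\in C$ and some $\theta_0$. For every $u'\le u$ and every $\theta$, the set $\{x:f_j\ge u'\}$ is then empty or $\mathbb R^q$, by the recession cone property. So $I(y,\theta)$ contains no $u'\le u$. Hence $f_j\ge u$ for all $(x,\theta)$, and $\{\varphi_C\ge u\}=T$.

Otherwise each $V_j(\theta)$ is empty or a half-space $\{a_j\cdot x\ge\beta_j\}$. The positive relation $\lambda$ on a circuit is its only linear relation up to scale. The map $x\mapsto(a_j\cdot x)_{j\in C}$ therefore has range $\lambda^\perp$. It follows that the $V_j$ cover $\mathbb R^q$ exactly when all are nonempty and $\lambda\cdot\beta\le0$. This in turn holds exactly when they have a common point. Thus $\{\varphi_C\ge u\}$ is the projection of the convex set $\{(x,\theta):f_j\ge u,\ j\in C\}$. ∎

The last step is essentially the argument of [1]. The next lemma is the main tool. Its proof packs neighbourhoods of varying shape, in the manner of coverings by Macbeath regions [16].

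**Lemma 3:** Let $r\ge1$, $D=1$ and $0<\eta\le\frac12$. There is a family $\mathcal B$ of at most $cE_r(\eta)$ matrices with the following property. Let $K_0,\dots,K_r$ be nonempty convex subsets of the unit ball such that no point has distance less than $\eta$ from all of them. Then some $B\in\mathcal B$ satisfies $K_i\cap P_i(B)=\emptyset$ for all $i$.

**Proof:** (a) *A certificate.* Let $\mathcal M$ be the space of $(r+1)\times(r+1)$ matrices with zero column sums. The function $\max_i\operatorname{dist}(y,K_i)$ has a minimizer $y^*$ in the unit ball, with value at least $\eta$.

Optimality gives $\sum\lambda_i\nu_i=0$. Here $\lambda$ lies in the unit simplex and is supported on the indices attaining the maximum, and $\nu_i$ is the unit gradient of $\operatorname{dist}(\cdot,K_i)$ at $y^*$ for those indices. Put $\nu_i=0$ for the others. Define $A\in\mathcal M$ by

$$(A\hat y)_i=\lambda_i\big(\nu_i\cdot(y-y^*)+\eta\big)-\frac{\eta}{r+1}.$$

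Summing the norms of the rows gives $\|A\|\le3$. Convexity of the distance gives

$$(A\hat y)_i\le-\frac{\eta}{r+1}\qquad\text{for }y\in K_i.\tag{4}$$

(b) *The family.* Put $k=1/(2r+2)$. For $A\in\mathcal M$ let

$$Q_A=(A^TA+\eta^2I)^{1/2},\qquad U(A)=\{A+EQ_A:E\in\mathcal M,\ \|E\|\le k/4\}.$$

Since $|Q_Av|$ is the norm of $(Av,\eta v)$, every $A'\in U(A)$ satisfies

$$\big||Q_{A'}v|-|Q_Av|\big|\le|(A'-A)v|\le\tfrac k4|Q_Av|.\tag{5}$$

Let $\mathcal B\subset\mathcal M$ be a maximal family of matrices of norm at most 3 whose sets $U(B)$ are disjoint. For the matrix $A$ of part (a), $U(A)$ meets some $U(B)$. By (5), $|Q_Av|\le2|Q_Bv|$, and so

$$|(A-B)v|\le k|Q_Bv|\le k(|Bv|+\eta|v|).$$

The largest entry of a zero-sum vector in $\mathbb R^{r+1}$ is at least $1/(2r)$ times its norm. Hence, for $y\in P_i(B)$ in the unit ball,

$$(A\hat y)_i\ge\frac{|B\hat y|}{2r}-k|B\hat y|-k\eta\sqrt2>-\frac\eta{r+1}.$$

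By (4), $y\notin K_i$.

(c) *The count.* Identify $\mathcal M$ isometrically with the $r\times(r+1)$ matrices. The set $U(B)$ has volume $c(\det Q_B)^r$ and lies in $\{\|A\|\le4\}$. By (5), $\det Q_A\le2^{r+1}\det Q_B$ on $U(B)$. Therefore

$$|\mathcal B|\le c\int_{\|A\|\le4}(\det Q_A)^{-r}\,dA .$$

In terms of the singular values $s_1\ge\dots\ge s_r$, one has $\det Q_A=\eta\prod_a(s_a^2+\eta^2)^{1/2}$. Lebesgue measure induces on them the density [17, Ch. 3]

$$c\prod_as_a\prod_{a<b}(s_a^2-s_b^2)\le c\prod_as_a^{2(r-a)+1}.$$

Thus

$$|\mathcal B|\le c\,\eta^{-r}\prod_{i=0}^{r-1}\int_0^4\frac{s^{2i+1}\,ds}{(s^2+\eta^2)^{r/2}} .$$

The $i$th integral is $O(\eta^{-(r-2i-2)})$ if $2i+2<r$. It is $O(\log(1/\eta))$ if $2i+2=r$, and $O(1)$ otherwise. The positive terms of $r+(r-2)+(r-4)+\cdots$ sum to $\lfloor(r+1)^2/4\rfloor$. ∎

**Lemma 4:** Let $\ell^1,\dots,\ell^N$ be $m$-tuples of affine functions on $Y$, with coefficients at most $\Lambda$ in absolute value. Suppose that:

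(i) $\max_j\ell_j^\pi\ge0$ on $Y$ for every $\pi$;

(ii) for each pair $\pi\ne\pi'$ there is a point $y\in Y$, called its witness, with $\min\{\ell^\pi_j(y),\ell^{\pi'}_j(y)\}\le-2\varepsilon$ for all $j$.

Consider the constraints $f_j=v_j\cdot(y,1)/\omega_j$. The parameter $\theta=(\omega_j,v_j)_{j\le m}$ ranges over the polytope $\omega_{\min}\le\omega_j\le1$, $\|v_j\|_\infty\le\Lambda\omega_j$. If $\omega_{\min}>0$ is small enough, then $N(\varepsilon)\ge N$.

**Proof:** Let $\Omega$ bound all $|\ell_j^\pi|+\varepsilon$ on $Y$, and choose $\rho\in(0,1)$ with $m\rho\Omega<\varepsilon$. Put $\omega_j(a)=\rho^{2ja}$ for $a=1,\dots,N^3m^2$. Take $\omega_{\min}$ below all these numbers.

Suppose that (2) holds with fewer than $N$ functions. The convex sets $X_i=\{\Phi_i\ge-\varepsilon\}$ cover $\{\psi\ge0\}$, and $\psi\ge-\varepsilon$ on each of them. Fix a nonempty $X_i$ and a witness $y$. The linear map $\theta\mapsto(v_j\cdot(y,1)+\varepsilon\omega_j)_j$ sends $X_i$ to a convex set that misses the open negative orthant. By separation there is a nonzero $\lambda\ge0$ with

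$$\sum_j\lambda_j\omega_j\big(f_j(y,\theta)+\varepsilon\big)\ge0\qquad\text{on }X_i.\tag{6}$$

This produces fewer than $N^3$ vectors $\lambda$. For two positive entries of one vector, the ratio $\lambda_j\omega_j(a)/\lambda_k\omega_k(a)$ lies in $(\rho,1/\rho)$ for at most one $a$. We can therefore fix $a$ so that, for every vector, one term $\lambda_j\omega_j(a)$ is at least $1/\rho$ times each of the others.

For each $\pi$, take the parameter point with $\omega=\omega(a)$ and $f_j=\ell_j^\pi$. These $N$ points have $\psi\ge0$, so two of them belong to one $X_i$. Use (6) at their witness, and let $j$ be the dominant index. At one of the two points $f_j+\varepsilon\le-\varepsilon$. There the sum in (6) is at most $\lambda_j\omega_j(-\varepsilon+m\rho\Omega)<0$, a contradiction. ∎

## APPENDIX B

### Theorems and proofs of theorems

In the proofs of upper bounds the problem is scaled so that $L=D=1$ and $\varepsilon=\eta$. In the lower-bound examples, $L$ and $D$ depend only on the number of controls.

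**Theorem 1:** Assume (A1)–(A4). If $r=0$, then $\psi$ is exactly the maximum of at most $\sum_{k\le n+1}\binom mk$ quasi-concave functions. If $r\ge1$, then

$$N(\varepsilon)\le c\,m^{n+1}E_r(\eta),$$

and the functions can be taken of the form (P1).

**Proof:** A circuit has at most $q+1$ elements, so the case $r=0$ follows from Lemma 2.

Let $r\ge1$. Use (P1) for every $B$ in the family of Lemma 3 and every tuple $(C_0,\dots,C_r)$ of elementary sets whose union has at most $n+1$ elements. There are at most $cm^{n+1}$ such tuples. Each resulting function is quasi-concave and at most $\psi$.

Fix $\theta$ with $u=\psi(\theta)>-\infty$. The convex sets $\{z:f_j<u\}$ have empty intersection. By Helly's theorem, so do those indexed by some $S$ with $|S|\le n+1$. By Lemma 2, the convex sets $\{y\in Y:\varphi_C<u\}$, with $C\subset S$ elementary, also have empty intersection. Helly's theorem in $\mathbb R^r$ now gives $C_0,\dots,C_r\subset S$, possibly repeated, with

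$$\max_i\varphi_{C_i}(y,\theta)\ge u\qquad\text{for all }y\in Y.\tag{7}$$

Put $K_i=\{y\in Y:\varphi_{C_i}<u-\varepsilon\}$. If some $K_i$ is empty, the tuple $(C_i,\dots,C_i)$ gives $\Phi(\theta)\ge u-\varepsilon$.

Otherwise, suppose that a point has distance less than $\varepsilon$ from every $K_i$. So does its projection onto $Y$. The Lipschitz bound then contradicts (7). Lemma 3 therefore supplies $B$ with $K_i\cap P_i(B)=\emptyset$ for all $i$, which means that $\Phi(\theta)\ge u-\varepsilon$. ∎

**Theorem 2:** Let $r\ge1$ and $m\ge r+1$, and let $\eta$ be sufficiently small in terms of $r$. There is a system satisfying (A1)–(A4) with $q=0$ for which

$$N(\varepsilon)\ge c\,m^{r+1}E_r(\eta).$$

Its constraints are affine in $y$ and linear-fractional in $\theta$, and $Y$ and $T$ are polytopes. Adding controls $x$ that appear in no constraint shows that $E_r(\eta)$ is also optimal for every $q$.

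**Proof:** We construct the tuples required by Lemma 4.

(a) *The construction.* Put $d=\lceil r/2\rceil$, $h=8d(d+1)\varepsilon$ and $\Lambda_0=3d+2$. The controls are:

* $s\in[-2\Lambda_0,2\Lambda_0]^d$, with the notation $s_0=-\sum_{i\ge1}s_i$;
* $t$ in the unit simplex with $d$ coordinates;
* for even $r$ only, $e\in[-1,2]$.

Their total dimension is $r$.

Choose data $p_1,\dots,p_d\in(h\mathbb Z\cap[0,1])^d$. For even $r$, also choose:

* a scale $\sigma\in\{h,2h,4h,\dots\}$ with $\sigma\le\frac14$;
* odd multiples $b_1,\dots,b_d\in[0,1]$ of $4\sigma$;
* a vector $w\in((h/\sigma)\mathbb Z\cap[0,1])^d$.

Put $\tilde e=e-w\cdot t$, so that $|\tilde e|\le2$. For odd $r$, omit all terms in $\tilde e$. Define

$$g_i=p_i\cdot t+b_i\tilde e\quad(1\le i\le d),\qquad g_0=-\sum_{i\ge1}g_i.$$

These data determine $r+1$ *principal* functions, arranged in $d+1$ groups:

* group 0: $s_0+g_0\pm\sigma\tilde e$, which is a single function when $r$ is odd;
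* group 1: $s_1+g_1+\frac h4(t_a-\frac1d)$, for $a=1,\dots,d$;
* group $i$, for $2\le i\le d$: $s_i+g_i$.

Split $J$ into $r+1$ fixed blocks of size at least $\lfloor m/(r+1)\rfloor$, one for each principal function. A tuple $\ell$ is specified by the data and by one chosen index in each block. The chosen index carries the principal function. The other indices of a block in group $i$ carry the *idle* function $s_i-\Lambda_0$, which lies below every principal function of that group. All coefficients are bounded in terms of $r$.

The group averages of the principal functions sum to zero. This proves (i).

(b) *Witnesses.* Take two distinct tuples, and mark the second by primes. At a given $(t,e)$, let $\Gamma_i$ be the maximum of $\min(\ell_j,\ell_j')-s_i$ over the indices in group $i$. It does not depend on $s$, and $|\Gamma_i|\le\Lambda_0$. Put $\Gamma=\sum_i\Gamma_i$.

The admissible choice $s_i=\Gamma/(d+1)-\Gamma_i$ makes every $\min(\ell_j,\ell_j')$ at most $\Gamma/(d+1)$. To prove (ii), it therefore suffices to find $(t,e)$ with $\Gamma\le-h/(4d)$.

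We have $\Gamma_0\le g_0+\sigma|\tilde e|$, $\Gamma_1\le\min(g_1,g_1')+h/4$, and $\Gamma_i\le\min(g_i,g_i')$ for $i\ge2$. Hence

$$\Gamma\le\frac h4+\sigma|\tilde e|-\sum_{i\ge1}(g_i-g_i')_+ .\tag{8}$$

The same bound holds with the tuples exchanged. There are four cases, of which the first two occur only for even $r$.

*Case 1: $b\ne b'$.* Assume $\sigma'\le\sigma$. Then $|b_i-b_i'|\ge4\sigma'$ for some $i$. Fix any $t$, and start at $e=w\cdot t$, where $\tilde e=0$. If $g_i-g_i'\ge h$ there, (8) gives $\Gamma\le-3h/4$. Otherwise change $e$ by $\pm1$ so that $g_i'-g_i\ge4\sigma'-h$. The exchanged form of (8) then gives

$$\Gamma\le h/4+2\sigma'-4\sigma'+h\le-3h/4.$$

*Case 2: $b=b'$ and $w\ne w'$.* Since $b_1$ is an odd multiple of $4\sigma$, we have $\sigma=\sigma'$. Take $t$ to be a vertex $a$ with $w_a\ne w_a'$, and put $e=(w_a+w_a')/2$. Then $\tilde e'=-\tilde e$ and $\sigma|\tilde e|\ge h/2$. Hence $\Gamma_0\le\max(g_0,g_0')-h/2$. Also $\sum_{i\ge1}\min(g_i,g_i')\le-\max(g_0,g_0')$. Thus $\Gamma\le-h/4$.

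*Case 3: the data differ only in $p$.* Take a vertex $t$ with $p_i\cdot t\ne p_i'\cdot t$ for some $i$, and take $\tilde e=0$. One form of (8) gives $\Gamma\le-3h/4$.

*Case 4: the data agree.* In some block the chosen indices differ, so every index of that block is idle in at least one tuple.

* If the block is alone in its group, take the barycentre $t$ and $\tilde e=0$. Then $\Gamma\le-\Lambda_0+3d=-2$.
* If it belongs to the function with $\pm\sigma\tilde e$, take the barycentre $t$ and $\tilde e=\pm1$. Then $\Gamma\le-\sigma\le-h$.
* If it belongs to function $a$ of group 1 and $d\ge2$, take the vertex $a$ and $\tilde e=0$. Then $\Gamma\le-h/(4d)$.

(c) *The count.* There are at least $(m/(2r+2))^{r+1}$ choices of indices and at least $h^{-d^2}$ choices of $p$. For odd $r$, $d^2=(r+1)^2/4$.

For even $r$, each scale gives at least $(16\sigma)^{-d}(\sigma/h)^d=(16h)^{-d}$ choices of $(b,w)$. There are at least $\log_2(1/(4h))$ scales, and $d^2+d=\lfloor(r+1)^2/4\rfloor$. Lemma 4 completes the proof. ∎

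**Theorem 3:** Let $q=0$ and $\beta=\max(n-1,\frac12)$. For a convex–concave system, (2) holds with at most

$$c\,m^{n+1}\eta^{-\beta}\log^{n+2}(1/\eta)$$

concave functions. Conversely, there is a system of $n+1$ constraints, affine in $y$ and in $\theta$ separately and with $T$ a box, for which $N(\varepsilon)\ge c\eta^{-\beta}$ for all small $\eta$.

**Proof:** (a) *Reduction.* Fix $\theta$ and an inner minimizer $y^*$. Extend each $f_j(\cdot,\theta)$ to a convex 1-Lipschitz function on $\mathbb R^n$. Optimality gives subgradients $M_j$ of the active constraints and a vector $\lambda$ in the unit simplex such that, with $\ell_j(y)=M_j\cdot(y-y^*)$,

$$f_j\ge\psi(\theta)+\ell_j\quad\text{and}\quad\sum_j\lambda_j\ell_j\ge0\qquad\text{on }Y.$$

It suffices to find a rule with $\sum_j\mu_j(y)\ell_j(y)\ge-c\varepsilon$ on $Y$, and then to rescale $\varepsilon$.

If $\sum\lambda_jM_j\ne0$, the conic form of Carathéodory's theorem lets us assume that $\lambda$ has at most $n$ nonzero entries. Otherwise we may assume that it has at most $n+1$. Whenever at most $n$ entries are as large as $\varepsilon$, a constant rule from a grid on a face of the simplex suffices. This needs $cm^n\varepsilon^{-(n-1)}$ rules.

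In the remaining case, label the support $0,\dots,n$. Then $\lambda_j\ge\varepsilon$ and $\sum\lambda_jM_j=0$. Choose powers of two with $\tau_j\le\lambda_j<2\tau_j$. There are at most $c\log^{n+1}(1/\varepsilon)$ possible vectors $\tau$.

Let $A$ have rows $\tau_jM_j$ for $1\le j\le n$, and put $\alpha_j=\lambda_j\tau_0/(\lambda_0\tau_j)$. Then $\|A\|\le1$, $\alpha\in[\frac12,2]^n$, and $\tau_0M_0=-A^T\alpha$.

For $w\in[\frac14,3]^n$ and $\|K\|\le\frac18$, take $\mu(y)$ proportional to

$$\big(\tau_0,\ \tau_1(w+Ky)_1,\ \dots,\ \tau_n(w+Ky)_n\big).$$

These entries are positive and sum to at least $1/16$. The required inequality therefore follows from

$$(w+Ky-\alpha)^TA(y-y^*)\ge-c\varepsilon\qquad\text{for all }|y|\le1.\tag{9}$$

(b) *Random rules.* Choose $w$ uniformly. Independently, take $K=0$ with probability $\frac12$, and otherwise take $K$ uniformly from its ball. We claim that (9) holds with probability at least $c\varepsilon^\beta$, for each fixed $(\alpha,y^*,A)$.

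Raising the singular values of $A$ to at least $\varepsilon$ changes the left side by $O(\varepsilon)$. So write $A=U\Sigma V^T$, with $1\ge\sigma_1\ge\dots\ge\sigma_n\ge\varepsilon$. Put

$$\delta=U^T(w+Ky^*-\alpha),\qquad H=U^TKV,\qquad v=V^T(y-y^*).$$

The left side of (9) becomes $\delta^T\Sigma v+(Hv)^T\Sigma v$. Given $K$, the vector $\delta$ is uniform on a cube that contains the ball of radius $\frac18$ about the origin. Put $k=1/(16n)$.

First, (9) holds if $K=0$ and $|\delta_a|\le k\varepsilon/\sigma_a$ for all $a$. This event has probability at least $c\varepsilon^n/\det\Sigma$.

Second, suppose that for all $a$, and all $b>a$,

$$H_{aa}\in[k,2k],\quad|H_{ba}|\le k,\quad|\sigma_aH_{ab}+\sigma_bH_{ba}|\le\frac kn\sqrt{\sigma_a\sigma_b},\quad|\delta_a|\le k\sqrt{\varepsilon/\sigma_a}.$$

All entries of $H$ are then at most $2k$ in absolute value, so $\|H\|\le\frac18$. The arithmetic–geometric mean inequality gives

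$$(Hv)^T\Sigma v\ge\frac k2\sum_a\sigma_av_a^2,\qquad\delta^T\Sigma v\ge-\frac k2\sum_a(\varepsilon+\sigma_av_a^2).$$

Hence (9) holds. This event has probability at least

$$c\prod_a\sqrt{\frac\varepsilon{\sigma_a}}\prod_{a<b}\sqrt{\frac{\sigma_b}{\sigma_a}}=c\,\varepsilon^{n/2}\prod_a\sigma_a^{(2a-n-2)/2}\ge c\,\varepsilon^{n/2}(\det\Sigma)^{(n-2)/2}.$$

For $n=1$ the second event proves the claim. For $n\ge2$, use the first event if $\det\Sigma\le\varepsilon$, and the second otherwise.

The left side of (9) is uniformly Lipschitz in $(\alpha,y^*,A)$. These triples have an $\varepsilon$-net of size polynomial in $1/\varepsilon$. By a union bound, some set of $c\varepsilon^{-\beta}\log(1/\varepsilon)$ pairs $(w,K)$ serves every triple. Multiplying by the numbers of supports and of vectors $\tau$ proves the upper bound.

(c) *Lower bound.* For $n=1$, use the example in Theorem 4(b). Let $n\ge2$ and $d=n-1$. Take $y=(s,t)\in[-2,2]^d\times[0,1]$ and $f_j=\theta_j\cdot(y,1)$ for $0\le j\le d$, with all coefficients ranging over $[-2n,2n]$. Repeat one constraint to make $n+1$.

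Each triple $(\alpha,p,p')\in[1,2]^d\times[0,1]^{2d}$ defines a parameter point with $\psi\ge0$, through

$$f_i=s_i-(1-t)p_i-tp_i'\quad(1\le i\le d),\qquad f_0=-\sum_{i\ge1}\alpha_if_i .$$

Let $\Phi$ be one of the functions in (2). Let $X$ be the compact set of triples whose parameter points lie in the closure of $\{\Phi\ge-\varepsilon\}$. This closure is convex, and $\psi\ge-\varepsilon$ on it. The sets $X$ cover all triples, so it suffices to prove $\operatorname{vol}X\le c\varepsilon^d$.

Take the midpoint of the parameter points of two triples in $X$. Evaluate it at $t=0$ and $s_i=(p_i+\bar p_i)/2-2\varepsilon$. Then $f_i=-2\varepsilon$ for $i\ge1$, and so

$$-\varepsilon\le f_0\le\tfrac14(\alpha-\bar\alpha)\cdot(p-\bar p)+4d\varepsilon.$$

With $\zeta=(16d+4)\varepsilon$, this gives

$$(\alpha-\bar\alpha)\cdot(p-\bar p)\ge-\zeta.\tag{10}$$

Let $Z_\alpha$ be the convex hull of the vectors $p$ that occur with $\alpha$ in $X$. Inequality (10) extends to all $p\in Z_\alpha$ and $\bar p\in Z_{\bar\alpha}$. The same holds for the hulls $Z'_\alpha$ of the vectors $p'$, by taking $t=1$. Now $\operatorname{vol}X\le\int\operatorname{vol}Z_\alpha\operatorname{vol}Z'_\alpha\,d\alpha$. By Cauchy–Schwarz and symmetry, it suffices to show that $\int(\operatorname{vol}Z_\alpha)^2d\alpha\le c\zeta^d$.

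When $Z_\alpha$ has positive volume, let $o_\alpha+B_\alpha$ be its largest inscribed ellipsoid, with $B_\alpha$ centred at the origin. It depends measurably on $\alpha$. John's theorem [18] gives $\operatorname{vol}Z_\alpha\le d^d\operatorname{vol}B_\alpha$. For $p\in[0,1]^d$, put

$$R_p=\{\alpha:p\in o_\alpha+\tfrac12B_\alpha\}.$$

If $\alpha,\bar\alpha\in R_p$, then $p+\frac12B_\alpha\subset Z_\alpha$ and $p\in Z_{\bar\alpha}$. By (10), $\bar\alpha-\alpha\in2\zeta B_\alpha^\circ$, where $B_\alpha^\circ$ is the polar ellipsoid. The volumes of an ellipsoid and its polar have a constant product. Hence $\operatorname{vol}B_\alpha\operatorname{vol}R_p\le c\zeta^d$ for every $\alpha\in R_p$, and therefore

$$\int_{R_p}\operatorname{vol}B_\alpha\,d\alpha\le c\zeta^d.$$

Integration over $p$ gives $2^{-d}\int(\operatorname{vol}B_\alpha)^2d\alpha\le c\zeta^d$, as required. ∎

**Theorem 4:** Let $q=0$, and assume (A1)–(A3) and (R). With constants depending only on $n$ and $\gamma$:

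(a) $N(\varepsilon)\le c\,m^{n+1}\eta^{-n}$.

(b) If the system is convex–concave, (2) holds with at most $c\,m^{n+1}\eta^{-n/2}$ concave functions.

For $\gamma$ small enough in terms of $n$, both orders in $\eta$ are attained with $m=n+1$ and $T$ a box.

**Proof:** Fix $\theta$. Let $M$ be the matrix whose rows $M_0,\dots,M_n$ are the gradients in (R). Then $|M_j|\le1$, and $\max_jM_j\cdot v\ge\gamma|v|$ for every $v$.

(a) From fixed nets, choose $B_j$ within $\gamma/4$ of $M_j$, and $w$ within $\gamma\varepsilon/3$ of $y^*$. There are at most $c\varepsilon^{-n}$ choices. Assign constraint $j$ to the cell on which $B_j\cdot(y-w)$ is largest. On that cell,

$$M_j\cdot(y-y^*)\ge\tfrac\gamma2|y-w|-\tfrac{\gamma\varepsilon}3 .$$

If the right side is positive, quasi-convexity gives $f_j(y,\theta)\ge\psi(\theta)$. Otherwise $|y-y^*|\le\varepsilon$, and $f_j(y,\theta)\ge\psi(\theta)-\varepsilon$. The corresponding function (P1) is thus at least $\psi(\theta)-\varepsilon$.

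For sharpness take $T=[0,1]^n$, $Y=[-3,3]^n$, $h=3(n+1)\varepsilon\le1$, and

$$f_i=y_i-\theta_i-\operatorname{dist}(\theta_i,h\mathbb Z)\quad(1\le i\le n),\qquad f_0=\sum_i(\theta_i-y_i).$$

For $i\ge1$, $f_i$ is monotone in $\theta_i$ and hence quasi-concave. Condition (R) holds, and

$$\psi=-\frac1{n+1}\sum_i\operatorname{dist}(\theta_i,h\mathbb Z).$$

Thus $\psi=0$ at the grid points, while every segment joining two of them contains a point with $\psi<-\varepsilon$. Hence $N(\varepsilon)\ge h^{-n}$.

(b) Let $\Pi$ be the orthogonal projection onto the zero-sum hyperplane of $\mathbb R^{n+1}$. The vector $Mv$ has an entry at least $\gamma|v|$ and an entry at most $-\gamma|v|$. Therefore $|\Pi Mv|\ge\gamma|v|$.

Let $\lambda$ be the barycentric coordinates of the origin with respect to the $M_j$. Since $-\gamma M_j$ lies in their convex hull, $\lambda_j\ge\gamma/(1+\gamma)\ge\gamma/2$.

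Choose $B$ with $\|B-M\|\le\gamma/2$ from a fixed finite net of the matrices of norm at most $\sqrt{n+1}$. Put $K=\kappa\Pi B$, with $\kappa$ as in (3), so that $\|K\|\le\gamma/8$. Let

$$W=\Big\{w:\sum_jw_j=1,\ w_j\ge\gamma/4\text{ for all }j\Big\}.$$

For $w\in W$, the map $\mu(y)=w+Ky$ is a multiplier rule. Also $w^*=\lambda-Ky^*$ belongs to $W$.

With $v=y-y^*$, we have $Kv\cdot\Pi Mv\ge\frac\kappa2|\Pi Mv|^2$. Convexity and $\lambda^TM=0$ now give

$$\sum_j\mu_j(y)f_j(y,\theta)-\psi(\theta)\ge(w-w^*+Kv)\cdot\Pi Mv\ge-\frac{|w-w^*|^2}{2\kappa}.$$

This proves (3). A $\sqrt{2\kappa\varepsilon}$-net of $W$ gives the upper bound.

For sharpness take $T=[0,n/4]\times[0,\frac12]^n$, $Y=[-3,3]^n$, and

$$f_i=y_i-\theta_i\quad(1\le i\le n),\qquad f_0=\sum_{i\ge1}(\theta_i-y_i+\theta_iy_i)-\theta_0 .$$

Condition (R) holds, and

$$\psi=\frac{\sum_{i\ge1}\theta_i^2-\theta_0}{n+1-\sum_{i\ge1}\theta_i}.$$

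Take two points of the paraboloid $\psi=0$ whose last $n$ coordinates are a distance $\rho$ apart. At their midpoint $\psi\le-\rho^2/(4n+4)$. A grid of spacing $3\sqrt{(n+1)\varepsilon}$ therefore gives $N(\varepsilon)\ge c\varepsilon^{-n/2}$. ∎

**Theorem 5:** Let $q=0$, $L=D=1$ and $\zeta>0$. Replace the constraints by $f_j+\xi_j+p\cdot y$, where $(\xi,p)$ is uniform on $[-\zeta,\zeta]^{m+n}$. Suppose that every such system is convex–concave with this $L$ and satisfies (R) with one fixed $\gamma$. Suppose also that the concave programs are solved exactly.

Then, for every draw, the adaptive search returns a value in $[\chi-\varepsilon,\chi]$, where $\chi$ refers to the perturbed system. The expected number of concave programs is at most $c\,m^{n+1}\log(1/\varepsilon)$, where $c$ depends only on $n$, $\gamma$ and $\zeta$.

**Proof:** The argument combines isolation by a random linear term [20] with Minty's change of variables [19].

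(a) *Correctness.* Take the triple $(S,K,w^*)$ of a critical parameter point. Let $w_l\in W_l$ be within $\rho_l$ of $w^*$. By (3), $G_{S,K}(w_l)\ge\chi-\rho_l^2/(2\kappa)$, and no computed value exceeds $\chi$. Also $|w_{l+1}-w_l|\le2\rho_l$. By induction, $(S,K,w_l)$ is a candidate and is retained at every level. This proves the accuracy claim.

It also shows that every triple retained at level $l$ satisfies

$$G_{S,K}(w)\ge\sup_WG_{S,K}-\rho_l^2/\kappa.\tag{11}$$

(b) *Expected work.* Fix $S$, $K$ and $l$. The entries of $w+Ky$ sum to one. The perturbation therefore contributes

$$w\cdot\xi_S+p'\cdot y,\qquad p'=p+K^T\xi_S,$$

to the sum in (P3). Hence $G_{S,K}(w)=G^{p'}(w)+w\cdot\xi_S$, where $G^{p'}$ depends on the draw only through $p'$. The pair $(\xi_S,p')$ has bounded density and bounded support.

Fix $p'$, and let $\Xi_w$ be the set of $\xi_S\in[-\zeta,\zeta]^{n+1}$ for which (11) holds. For $\xi\in\Xi_w$ and $\bar\xi\in\Xi_{\bar w}$, adding the two near-optimality inequalities gives

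$$(w-\bar w)\cdot(\xi-\bar\xi)\ge-2\rho_l^2/\kappa.$$

If $\xi+w=\bar\xi+\bar w$, it follows that $|w-\bar w|^2\le2\rho_l^2/\kappa$. Since $W_l$ is $\rho_l$-separated, each point belongs to at most $c$ of the translates $\Xi_w+w$, $w\in W_l$. These translates lie in a bounded set, so $\sum_{w\in W_l}\operatorname{vol}\Xi_w\le c$.

Integration over $p'$ shows that the expected number of retained triples with this $S$, $K$ and $l$ is at most $c$. Each has at most $c$ successors, and $|W_0|\le c$. There are at most $cm^{n+1}$ pairs $(S,K)$ and at most $c\log(1/\varepsilon)$ levels. ∎
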